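\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[in]{fullpage}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}

\newcommand{\R}{{\mathbb R}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\RR}{{\cal R}}
\newcommand{\LL}{{\cal L}}
\newcommand{\MM}{{\cal M}}
\newcommand{\HH}{{\cal H}}
\newcommand{\X}{{\cal X}}
\newcommand{\D}{{\cal D}}
\newcommand{\Rad}{{\mathfrak R}}
\newcommand{\ind}[1]{{\mathbf 1}_{\{#1\}}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\ip}[2]{\left\langle{#1},{#2}\right\rangle}

\title{A Square Root Law for Multi-class Two-Stage Multiple Kernel Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that the oracle inequalities for the TS-MKL framework fail with three or more classes, and we find what replaces them. A kernel with pairwise risk $\epsilon$ has multi-class hinge loss at most $\sqrt{2\epsilon}$ at margin $1$, whatever the number and the frequencies of the classes. The exponent, the constant and the margin are all optimal. We also give sample complexity bounds that match up to logarithmic factors. They show that learning from independent pairs is quadratically worse than learning from all pairs of a sample.
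\end{abstract}

\section{Introduction}
The TS-MKL framework of Kumar \emph{et al.}\ \cite{two-stage} learns a kernel by classifying pairs of points. We are given Mercer kernels $K_1,\ldots,K_p$ on a domain $\X$, scaled so that $K_i(x,x)\le 1$. A task is a distribution $\D$ on $\X\times\{1,\ldots,C\}$. Two independent labeled points $(x,y),(x',y')$ produce a \emph{K-example} $(z,t)$, where $z=(K_i(x,x'))_{i\le p}$, and $t=1$ if $y=y'$ and $t=-1$ otherwise. The pairwise risk of a kernel is
\[
\RR(K):=\E\,[1-tK(x,x')]_+ .
\]
Its empirical version $\hat\RR(K)$ is the average over the $\binom n2$ pairs of a training sample. For $\mu\ge0$ we put $K_\mu=\sum_i\mu_iK_i$, and call $\mu$ \emph{$\epsilon$-combination good} if $\RR(K_\mu)\le\epsilon$. The first stage of TS-MKL minimizes $\hat\RR(K_\mu)$ while controlling the norm of $\mu$. The second stage trains an SVM with the resulting kernel.

Kar \cite{kar} proved oracle inequalities for this method: if some combination is $\epsilon_o$-combination good, then with enough data the learned kernel admits a predictor of hinge loss $\epsilon_o+\epsilon_1$. The analysis is for $C=2$, and the multi-class extension is described there as straightforward. This extension matters, since the experiments of \cite{two-stage} learn a single kernel from the labels $t$ for as many as $256$ classes. We determine how much of the guarantee survives.

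We measure goodness by the hinge loss of Crammer and Singer \cite{cs}. Let $K$ be a bounded kernel with feature map $\Phi:\X\to\HH_K$. A predictor $W=(w_c,b_c)_{c\le C}$ has scores, norm and margin
\[
f_c(x)=\ip{w_c}{\Phi(x)}+b_c,\qquad \norm W^2=\sum_c\big(\norm{w_c}^2+b_c^2\big),\qquad m_W(x,y)=f_y(x)-\max_{c\ne y}f_c(x).
\]
We call $K$ \emph{$(\epsilon,\gamma)$-kernel good} if\footnote{For $C=2$ this is the notion used in \cite{sim,kar,two-stage}, up to the normalization of $W$ and the offsets $b_c$. Allowing offsets only strengthens our lower bounds. In the upper bounds it amounts to adding the constant $1$ to the kernel.}
\[
\LL_\gamma(K):=\min_{\norm W\le 1/\gamma}\E\,[1-m_W(x,y)]_+\le\epsilon .
\]
Taking $W=0$ shows that $\LL_\gamma(K)\le1$. Our results are the following, where $\tilde O$ hides powers of $\log n$.
\begin{enumerate}
\item The best bound valid for all tasks is $\LL_1(K)\le\sqrt{2\RR(K)}$. No bound linear in $\RR(K)$ holds, at any margin, even for $C=3$ (Section~\ref{sec:law}).
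\item If some $\mu_o$ with $\norm{\mu_o}_1\le B$ is $\epsilon_o$-combination good, then TS-MKL learns a kernel of expected hinge loss $\sqrt{2\epsilon_o}+\tilde O(B\log p/n)$ at constant margin (Section~\ref{sec:gen}).
\item No algorithm improves the second term by more than logarithmic factors. Given $n$ independent K-examples in place of $n$ points, the best possible term is of order $B\sqrt{\log p/n}$, again up to logarithmic factors (Section~\ref{sec:lower}).
\end{enumerate}

The closest earlier conversion is Lemma 3.2 of \cite{two-stage}, which is for two classes. The later bounds of \cite{online} for TS-MKL concern the pairwise risk itself. Bao \emph{et al.}\ \cite{bao} give an exact relation between pairwise and pointwise errors for two classes and rank one similarities, and note that their multi-class extension has no guarantee. Bar-Hillel and Weinshall \cite{bw} relate the two errors for many classes and arbitrary pair classifiers. In that generality a dependence on the class frequencies is unavoidable (see Section~\ref{sec:disc}). The smallest class probability also enters the recent classification bound of \cite{wang} for contrastive learning with one negative sample. We know of no earlier bound of the multi-class loss by $\RR(K)$ that is free of both the number and the frequencies of the classes.

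\section{From a Good Combination to a \emph{Good} Kernel}
\label{sec:law}
We start with the obstruction. If a kernel confuses some classes of total mass $\tau$, it can arrange to be penalized only when both points of a pair come from those classes.

\begin{thm}
\label{thm:example}
Let $0<\epsilon\le1/2$. In each of the following cases there are a task and a kernel with $\RR(K)=\epsilon$ such that every predictor, of any norm, has hinge loss at least $\tau$ and misclassification rate at least $\tau/2$.
\begin{enumerate}
\item[(i)] $C=3$, $K(x,x)=1$ and $\tau=\sqrt\epsilon$.
\item[(ii)] $C=5$, $K(x,x)\le B$ and $\tau=\sqrt{2\epsilon B/(B+1)}$, for any given $B\ge2$.
\item[(iii)] The classes are equally likely, and $\tau$ is any given rational number in $[\sqrt\epsilon,\sqrt{2\epsilon})$.
\end{enumerate}
Moreover, for every $\gamma>1$ there are a task and a kernel with $\RR(K)=0$ and $\LL_\gamma(K)>0$.
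\end{thm}
\begin{proof}
Let $q$ be a probability vector on a finite set $\X$ with $0<q_x\le1/2$, and put
\[
K(x,x')=\ind{x=x'}/q_x-1 .
\]
This is a Mercer kernel, because $(\sum_xa_x)^2\le\sum_xa_x^2/q_x$ by Cauchy--Schwarz. It equals $-1$ off the diagonal and is at least $1$ on it.

Let $\X$ consist of $j$ \emph{mixed} points, each of mass $\tau/j$, and $k$ \emph{pure} points, each of mass $(1-\tau)/k$. A mixed point carries two equally likely labels, a pure point carries one, and no label occurs at two points. Set $q_x=(1-\eta)/j$ on mixed points and $q_x=\eta/k$ on pure points. A pair incurs loss only if it consists of the same mixed point with its two different labels, and the loss is then $1/q_x$. Hence
\[
\RR(K)=j\cdot\frac{\tau^2}{2j^2}\cdot\frac{j}{1-\eta}=\frac{\tau^2}{2(1-\eta)} .
\]
At a mixed point any classifier errs half the time. If the scores of its two labels differ by $u$, the hinge loss there is at least $\frac12([1-u]_++[1+u]_+)\ge1$. For (i) take $j=k=1$ and $\eta=1/2$. For (ii) take $j=2$, $k=1$ and $\eta=1/(B+1)$. For (iii) take $j\ge2$ and $k\ge1$ with $2j/(2j+k)=\tau$, and $\eta=1-\tau^2/(2\epsilon)$.

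For the last claim take $C$ equally likely pure points with $q_x=1/C$, so that $\RR(K)=0$. The vectors $(\Phi(x),1)$ are orthogonal with squared norm $C$. Bessel's inequality therefore gives $\E\sum_cf_c(x)^2\le\norm W^2$. Also
\[
m_W\le f_y-\frac1{C-1}\sum_{c\ne y}f_c\le\Big(\frac C{C-1}\sum_cf_c^2\Big)^{1/2}.
\]
Thus $\LL_\gamma(K)\ge1-\gamma^{-1}\sqrt{C/(C-1)}$, which is positive for large $C$.
\end{proof}

Case (i) shows that the multi-class versions of \cite[Theorems 6 and 9]{kar} are false even with one base kernel and $\mu_o=1$. Case (iii) shows that class imbalance is not the cause. Neither is label noise, since each mixed point can be split into two points with deterministic labels and the same feature vector.

We now show that nothing worse can happen. Put $\Psi=(\Phi,1)$ and regard $W$ as the vector $\sum_ce_c\otimes(w_c,b_c)$, where $e_1,\ldots,e_C$ is the standard basis of $\R^C$. A \emph{dual solution} is the law of a tuple $(x,y,c,\alpha)$ in which $(x,y)\sim\D$, the class $c$ differs from $y$, and $\alpha\in[0,1]$. Primes will denote an independent copy of the tuple. We write
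\[
G=\ip{\Psi(x)}{\Psi(x')}=1+K(x,x'),\qquad \RR_{\ne}=\E\big[\,[G]_+\ind{y\ne y'}\big].
\]
Thus $\RR_{\ne}$ is the part of $\RR(K)$ that comes from pairs with different labels. For a weight $g=g(\alpha)\in[0,1]$ let
\[
d_g=\E\big[g\,(e_y-e_c)\otimes\Psi(x)\big],\qquad\text{so that}\qquad \ip W{d_g}=\E\big[g\,(f_y(x)-f_c(x))\big].
\]

\begin{lem}
\label{lem:key}
Every dual solution and every such weight satisfy
\[
(\E g)^2\le\norm{d_g}^2+2\,\E\big[gg'\,[G]_+\ind{y\ne y'}\big].
\]
\end{lem}
\begin{proof}
Consider the following two kernels on ordered pairs of classes:
\begin{align*}
s&=\ip{e_y-e_c}{e_{y'}-e_{c'}}=\ind{y=y'}+\ind{c=c'}-\ind{y=c'}-\ind{c=y'},\\
r&=\tfrac12\ip{e_y\otimes e_c-e_c\otimes e_y}{e_{y'}\otimes e_{c'}-e_{c'}\otimes e_{y'}}=\ind{y=y',\,c=c'}-\ind{y=c',\,c=y'}.
\end{align*}
By independence of the two copies,
\begin{align*}
\E[gg'G]&=(\E g)^2+\norm{\E[g\,\Phi(x)]}^2\ge(\E g)^2,\\
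\E[gg'Gr]&=\tfrac12\norm{\E\big[g\,(e_y\otimes e_c-e_c\otimes e_y)\otimes\Psi(x)\big]}^2\ge0,\\
\E[gg'Gs]&=\norm{d_g}^2.
\end{align*}
Therefore $(\E g)^2-\norm{d_g}^2\le\E[gg'G\,(1+r-s)]$. If $y=y'$, then $y\ne c'$ and $c\ne y'$, so $s=1+r$ and the integrand vanishes. If $y\ne y'$, then
\[
1+r-s=1-\ind{c=c'}+\ind{y=c'\text{ or }c=y'}\in[0,2],
\]
so the integrand is at most $2gg'[G]_+$.
\end{proof}

\begin{thm}
\label{thm:law}
For every task, every bounded Mercer kernel satisfies $\LL_1(K)\le\sqrt{2\RR_{\ne}}\le\sqrt{2\RR(K)}$. In particular, an $\epsilon$-combination good vector gives a $(\sqrt{2\epsilon},1)$-kernel good kernel.
\end{thm}
\begin{proof}
The hinge loss of $W$ is the supremum of $\E\alpha-\ip W{d_\alpha}$ over dual solutions. This expression is affine in the dual solution, and affine and weakly continuous in $W$. Dual solutions form a convex set and the unit ball is weakly compact, so the minimax theorem of \cite{fan} gives
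\[
\LL_1(K)=\sup\big\{\E\alpha-\norm{d_\alpha}\big\}.
\]
Lemma~\ref{lem:key} with $g=\alpha$ gives $\E\alpha\le\norm{d_\alpha}+\sqrt{2\RR_{\ne}}$.
\end{proof}

By Theorem~\ref{thm:example}, none of the exponent $1/2$, the constant $\sqrt2$ and the margin $1$ can be improved.

\section{Generalization Guarantees with Many Classes}
\label{sec:gen}
One could follow \cite{kar} by first proving that $\hat\RR$ converges uniformly to $\RR$ and then converting. Over the set $\norm\mu_1\le B$, Theorem~\ref{thm:law} would then give an excess loss of order $(B^2\log p/n)^{1/4}$. We obtain a much better rate by reversing the order.
\begin{enumerate}
\item We convert on the training sample. We use a smoothed hinge loss, and keep a surplus proportional to the squared norm of the predictor.
\item We show that this predictor generalizes. The surplus absorbs the deviation term of order $n^{-1/2}$, so that the sharp constant $\sqrt2$ is preserved.
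\end{enumerate}
Below, $\hat\E$ is the average over a sample of size $n\ge3$, and all implied constants are absolute.

\subsection{Step 1}
Define
\[
\ell(u)=\max_{\alpha\in[0,1]}\Big\{\alpha(1-u)+\frac{\alpha(1-\alpha)}4\Big\}=
\begin{cases}
1-u,&u\le3/4,\\
(5/4-u)^2,&3/4\le u\le5/4,\\
0,&u\ge5/4.
\end{cases}
\]
This function has a $2$-Lipschitz derivative and satisfies $[1-u]_+\le\ell(u)\le[5/4-u]_+$.

\begin{thm}
\label{thm:smooth}
For every sample, every kernel $K$ and every $L>0$ with $L^2\ge2\hat\RR(K)$, there is a predictor $W$ such that
\[
\hat\E\,\ell(m_W)+\frac L5\norm W^2\le L .
\]
\end{thm}
\begin{proof}
We use the notation of Section~\ref{sec:law}, with $\D$ replaced by the empirical distribution. Fix a dual solution and put
\[
h=\alpha(1-\alpha),\qquad\psi=\alpha+\frac h4,\qquad\sigma=\E\big[h\,[G]_+\ind{y\ne y'}\big],\qquad\nu=\E\big[\,[-G]_+\ind{y=y'}\big].
\]
A sample point paired with itself contributes to neither $\RR_{\ne}$ nor $\nu$. Since $[-G]_+\le[1-K(x,x')]_+$, it follows that $\RR_{\ne}+\nu\le\hat\RR(K)$. We have $1-\psi=(1-\alpha)(1-\alpha/4)\ge3h/4$, so $\psi\psi'\le1-3h/4$. Lemma~\ref{lem:key} now gives
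\begin{equation}
\label{eq:psi}
(\E\psi)^2\le\norm{d_\psi}^2+2\RR_{\ne}-\tfrac32\sigma .
\end{equation}

We need to replace $d_\psi=d_\alpha+d_h/4$ by $d_\alpha$. Write $d_g=u_g-v_g$, where $u_g=\E[g\,e_y\otimes\Psi(x)]$ and $v_g=\E[g\,e_c\otimes\Psi(x)]$. Then
\begin{align*}
\ip{u_h}{u_h-u_\alpha}&=\E\big[h\,(\alpha')^2(-G)\ind{y=y'}\big]\le\nu,\\
\ip{u_h}{v_\alpha}&=\E\big[h\alpha'G\,\ind{y=c'}\big]\le\sigma,\\
\norm{v_h}^2-\norm{u_h}^2&=\E\big[hh'G\,(\ind{c=c'}-\ind{y=y'})\big]\le\sigma+\nu .
\end{align*}
The second line holds because $y=c'$ forces $y\ne y'$. In the third, the difference of indicators lies in $\{0,1\}$ when $y\ne y'$ and in $\{-1,0\}$ when $y=y'$.

Adding the first two lines gives $\norm{u_h}^2\le\ip{u_h}{d_\alpha}+\sigma+\nu$, and hence $\norm{u_h}^2\le\norm{d_\alpha}^2+2(\sigma+\nu)$. With the third line we get
\[
\norm{d_h}^2\le2\norm{u_h}^2+2\norm{v_h}^2\le4\norm{d_\alpha}^2+10(\sigma+\nu).
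\]
Thus $\norm{d_\psi}^2\le2\norm{d_\alpha}^2+\frac18\norm{d_h}^2\le\frac52\norm{d_\alpha}^2+\frac54(\sigma+\nu)$. Substituting in \eqref{eq:psi}, we obtain
\begin{equation}
\label{eq:psi2}
(\E\psi)^2\le\tfrac52\norm{d_\alpha}^2+2(\RR_{\ne}+\nu)\le\tfrac52\norm{d_\alpha}^2+L^2 .
\end{equation}

Finally, $\hat\E\,\ell(m_W)$ is the supremum of $\E\psi-\ip W{d_\alpha}$ over dual solutions. Apply the minimax theorem on a ball large enough to contain all the vectors $5d_\alpha/(2L)$. By \eqref{eq:psi2},
\[
\min_W\Big\{\hat\E\,\ell(m_W)+\frac L5\norm W^2\Big\}=\sup\Big\{\E\psi-\frac{5\norm{d_\alpha}^2}{4L}\Big\}\le\sup_{a\in\R}\Big\{a-\frac{a^2-L^2}{2L}\Big\}=L.\qedhere
\]
\end{proof}

\subsection{Step 2}
Let $\Phi_i:\X\to\HH_i$ be the feature map of $K_i$, and let $\Phi_0=1$ and $\HH_0=\R$. A tuple $V=(V_0,\ldots,V_p)$ with $V_i\in\R^C\otimes\HH_i$ defines scores $f_c(x)=\sum_i\ip{V_i}{e_c\otimes\Phi_i(x)}$. Let $\MM_\rho$ be the class of margin functions of the tuples with $\sum_i\norm{V_i}\le\rho$. We have $\MM_\rho=\rho\MM_1$, and its members are bounded by $\sqrt2\rho$ in absolute value. The kernel $K_\mu$ has feature map $(\sqrt{\mu_i}\Phi_i)_{i\ge1}$. By Cauchy--Schwarz, a predictor $W$ for $K_\mu$ therefore satisfies
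\begin{equation}
\label{eq:embed}
m_W\in\MM_\rho\qquad\text{whenever}\qquad\rho\ge\norm W\sqrt{1+\norm\mu_1}.
\end{equation}

For a class $\MM$ of real functions, let $\Rad_n(\MM)$ be the supremum, over all samples of size $n$, of $\E\sup_{m\in\MM}|\frac1n\sum_j\varepsilon_jm(x_j,y_j)|$, where the $\varepsilon_j$ are independent uniform signs. We bound it by Zhang's method of building covers from mistake bounds \cite{zhang}. Uniform covers were used in \cite{lei} to obtain a logarithmic dependence on $C$, and a symmetry argument removes that dependence here.

\begin{lem}
\label{lem:rad}
$\Rad_n(\MM_\rho)=O\big(\rho\sqrt{\log(2p)\log^3n/n}\big)$.
\end{lem}
\begin{proof}
Take $\rho=1$ and fix a sample. Let $q=2\log(p+2)$. For a tuple $\theta$ put $\norm\theta_q=(\sum_i\norm{\theta_i}^q)^{1/q}$ and $F(\theta)=\frac12\norm\theta_q^2$. We use the smoothness of group norms \cite{kst}:
\[
F(\theta+\xi)\le F(\theta)+\ip{\nabla F(\theta)}\xi+\tfrac q2\norm\xi_q^2 .
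\]
Call the tuples $\xi=\pm(e_c\otimes\Phi_i(x_j))_{i=0}^p$, for $c\le C$ and $j\le n$, \emph{probes}. Each has $\norm\xi_q^2\le(p+1)^{2/q}\le e$.

Fix $V$ with $\sum_i\norm{V_i}\le1$ and a scale $\omega>0$, and put $\eta=\omega/(eq)$. Start from $\theta=0$. As long as some probe satisfies $\ip{V-\eta\nabla F(\theta)}\xi>\omega$, add it to $\theta$. Each step raises $\ip V\theta-\eta F(\theta)$ by at least $\omega-\eta qe/2=\omega/2$. This quantity never exceeds $\norm\theta_q-\frac\eta2\norm\theta_q^2\le1/(2\eta)$. So the process stops within $T=eq/\omega^2$ steps. At that time all scores of $\eta\nabla F(\theta)$ on the sample are within $\omega$ of those of $V$, and the margins are within $2\omega$.

Permuting the classes that do not occur in the sample commutes with $\nabla F$ and leaves the sample margins unchanged. If $T\le n$, we may therefore assume, when counting margin vectors, that the probes use a fixed set of at most $2n$ classes. This gives a uniform $2\omega$-cover of $\MM_1$ on the sample of size at most $(4n^2+1)^T$, for every $\omega\ge\sqrt{eq/n}$. Dudley's entropy integral, truncated at that scale, gives the claim.
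\end{proof}

We combine this with the following bound for smooth losses.

\begin{thm}[\cite{sst}, Theorem 1]
\label{thm:sst}
Let $\ell\ge0$ have an $H$-Lipschitz derivative, and suppose that $\ell(m)\le b$ for all $m\in\MM$. Put $\Delta=H\log^3n\cdot\Rad_n(\MM)^2+b\log(1/\delta)/n$. With probability at least $1-\delta$, every $m\in\MM$ satisfies
\[
\E\,\ell(m)\le\hat\E\,\ell(m)+O\Big(\sqrt{\Delta\,\hat\E\,\ell(m)}+\Delta\Big).
\]
\end{thm}

\begin{thm}
\label{thm:uniform}
Let $B\ge1$, $0<\delta<1$ and $\Gamma=(\log(2p)\log^6n+\log(1/\delta))/n$. With probability at least $1-\delta$, every $\mu\ge0$ with $\norm\mu_1\le B$ satisfies
\[
\LL_{1/\sqrt5}(K_\mu)\le\sqrt{2\hat\RR(K_\mu)}+O(B\Gamma).
\]
\end{thm}
\begin{proof}
We may assume that $B\Gamma\le1$, and hence that $B\le n$. Apply Theorem~\ref{thm:sst} and Lemma~\ref{lem:rad} to $\MM_\rho$, with $b=3\rho^2$, for $\rho=1,2,4,\ldots$ up to the first value exceeding $\sqrt{10B}$. Take a union bound over these $O(\log n)$ values. With probability at least $1-\delta$, we get for all $\rho\in[1/2,\sqrt{10B}]$ and $m\in\MM_\rho$ that
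\begin{equation}
\label{eq:dev}
\E\,\ell(m)\le\hat\E\,\ell(m)+O\Big(\rho\sqrt{\Gamma\,\hat\E\,\ell(m)}+\rho^2\Gamma\Big).
\end{equation}
On the same event, \eqref{eq:dev} extends to $0<\rho<1/2$. Indeed, both $m$ and $\bar m=m/(2\rho)\in\MM_{1/2}$ then take values in $[-3/4,3/4]$, where $\ell(u)=1-u\in[1/4,7/4]$. So
\[
(\E-\hat\E)\,\ell(m)=2\rho\,(\E-\hat\E)\,\ell(\bar m)\le O(\rho\sqrt\Gamma),
\]
and $\hat\E\,\ell(m)\ge1/4$. The case $\rho=0$ is trivial.

Given $\mu$, let $L=\sqrt{2\hat\RR(K_\mu)}+1/n$ and take $W$ from Theorem~\ref{thm:smooth}. Then $\norm W\le\sqrt5$ and $\hat\E\,\ell(m_W)\le L$. By \eqref{eq:embed} we may use \eqref{eq:dev} with $\rho=\norm W\sqrt{2B}$, which gives
\[
\E\,\ell(m_W)\le L-\frac15L\norm W^2+O\Big(\sqrt{L\norm W^2\cdot B\Gamma}+B\Gamma\Big)\le L+O(B\Gamma).
\]
The last step is the inequality of arithmetic and geometric means. Since $\ell$ dominates the hinge loss and $1/n\le\Gamma$, the theorem follows.
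\end{proof}

This yields the multi-class oracle inequality.

\begin{thm}
\label{thm:oracle}
Let $B\ge1$, and suppose that some $\mu_o\ge0$ with $\norm{\mu_o}_1\le B$ is $\epsilon_o$-combination good. Let $\hat\mu$ minimize $\hat\RR(K_\mu)$ subject to $\mu\ge0$ and $\norm\mu_1\le B$. Then, in expectation over the sample,
\[
\E\,\LL_{1/\sqrt5}(K_{\hat\mu})\le\sqrt{2\epsilon_o}+O\Big(\frac{B\log(2p)\log^6n}{n}\Big).
\]
\end{thm}
\begin{proof}
Use Theorem~\ref{thm:uniform} with $\delta=1/n$, and use $\LL_\gamma\le1$ when its conclusion fails. By optimality of $\hat\mu$ and concavity of the square root, $\E\sqrt{2\hat\RR(K_{\hat\mu})}\le\sqrt{2\,\E\hat\RR(K_{\mu_o})}\le\sqrt{2\epsilon_o}$.
\end{proof}

\section{Lower Bounds for Learning Kernel Combinations}
\label{sec:lower}
Take the kernel $K$ of Theorem~\ref{thm:example}(ii), and let $K/B$ be the only base kernel. Then no algorithm can bring the first term of Theorem~\ref{thm:oracle} below $\sqrt{2\epsilon_oB/(B+1)}$. We now treat the second term, for two kinds of input: labeled points and independent K-examples.

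Scaling up $\hat\mu$ increases the margin for free, so a lower bound must restrict $\norm{\hat\mu}_1/\gamma^2$. In Theorem~\ref{thm:oracle} this ratio is at most $5B$. We allow it to be as large as $p^{1/10}B$. The proof hides a sparse mean estimation problem inside two rare classes, and then uses a standard moment bound on likelihood ratios.

\begin{thm}
\label{thm:lower}
For every large enough $p$ there are $p+1$ base kernels with the following property. Let $5\le B\le p^{1/10}$, $n\ge1$ and $\gamma>0$. Consider any algorithm, possibly randomized, that outputs $\hat\mu\ge0$ with $\norm{\hat\mu}_1\le p^{1/10}B\gamma^2$. Put $k=1$ if its input is $n$ independent labeled points, and $k=2$ if its input is $n$ independent K-examples. Then there is a task with $C=3$, having an $e^{-p^{1/4}}$-combination good vector $\mu_o\ge0$ with $\norm{\mu_o}_1=B$, on which
\[
\E\,\LL_\gamma(K_{\hat\mu})\ge\frac\tau2,\qquad\text{where}\qquad\tau=\min\Big\{1,\ \frac{B-1}4\Big(\frac{\log p}{14n}\Big)^{1/k}\Big\}.
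\]
\end{thm}
\begin{proof}
\emph{The tasks.} Let $\X=\{\pm1\}^p\cup\{0\}$ and $K_i(x,x')=x_ix_i'$ for $i\le p$. Let $K_{p+1}(x,x')=\chi(x)\chi(x')$, where $\chi=1$ on the cube and $\chi(0)=-1$. Put $\beta=2/\sqrt{B-1}\le1$. Each set $S\subseteq\{1,\ldots,p\}$ defines a task as follows. With probability $1-\tau$, the point is $0$ and its label is $3$. Otherwise we draw a uniform sign $\zeta$, give the label $1$ if $\zeta=1$ and $2$ if $\zeta=-1$, and draw $x$ from the cube. Given $\zeta$, the signs $\zeta x_i$ are independent with means $\beta\ind{i\in S}$.

\emph{A good combination.} Suppose that $|S|\ge\sqrt p/2$. Let $\mu_o$ put weight $1$ on $K_{p+1}$ and weight $(B-1)/|S|$ on each $K_i$ with $i\in S$. A pair containing the point $0$ has no loss. A pair in the cube has $t=\zeta\zeta'$ and loss at most $[2-Z]_+$, where
\[
Z=\frac{B-1}{|S|}\sum_{i\in S}(\zeta x_i)(\zeta'x_i').
\]
Since $Z$ has mean $(B-1)\beta^2=4$ and $Z\ge1-B$, Hoeffding's inequality gives, for large $p$,
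\[
\RR(K_{\mu_o})\le(B+1)\exp\big(-2|S|/(B-1)^2\big)\le e^{-p^{1/4}}.
\]

\emph{The output must put weight on $S$.} Write $\mu(S)=\sum_{i\in S}\mu_i$. Conditionally on the cube, the mean of $\zeta\Psi(x)$ for the kernel $K_\mu$ has norm $\beta\sqrt{\mu(S)}$. On the cube we also have $m_W\le\zeta(f_1-f_2)$. The conditional mean of $m_W$ is therefore at most $\sqrt2\norm W\beta\sqrt{\mu(S)}$, and
\begin{equation}
\label{eq:need}
\LL_\gamma(K_\mu)\ge\tau\Big(1-\frac{\beta\sqrt{2\mu(S)}}\gamma\Big).
\end{equation}

\emph{The algorithm cannot find $S$.} Put each $i$ in $S$ independently with probability $\pi=p^{-1/2}\le1/2$. Call an observation informative if all its $k$ points lie in the cube. The number $N$ of such observations is binomial with parameters $n$ and $\tau^k$. An informative observation reveals the signs $\xi_i=\zeta x_i$ if $k=1$, and $\xi_i=tx_ix_i'$ if $k=2$. Given $S$, these signs are independent with means $\beta^k\ind{i\in S}$. The rest of the input carries no information about $S$. Hence the posterior probability that $i\in S$ is
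\[
P_i=\frac{\pi\Lambda_i}{1-\pi+\pi\Lambda_i},\qquad\text{where}\qquad\Lambda_i=\prod_{j=1}^N\big(1+\beta^k\xi_i^{(j)}\big).
\]
Let $\E_0$ denote expectation under uniform signs, for fixed $N$. The signs in coordinate $i$ have density $1-\pi+\pi\Lambda_i$ with respect to that law, so
\[
\E[P_i^4\mid N]=\E_0\frac{\pi^4\Lambda_i^4}{(1-\pi+\pi\Lambda_i)^3}\le8\pi^4\big(1+6\beta^{2k}+\beta^{4k}\big)^N\le8p^{-2}\big(1+7\beta^{2k}\big)^N.
\]
By the choice of $\tau$, we have $\E(1+7\beta^{2k})^N\le\exp(7n(\tau\beta^2)^k)\le\sqrt p$. Thus $\E\max_iP_i\le(\sum_i\E P_i^4)^{1/4}\le2p^{-1/8}$, and
\[
\E\,\hat\mu(S)=\E\sum_{i\le p}\hat\mu_iP_i\le2p^{-1/40}B\gamma^2 .
\]
A Chernoff bound gives $\Pr(|S|<\sqrt p/2)\le e^{-\sqrt p/8}$. Using \eqref{eq:need}, Jensen's inequality and $\beta^2B\le5$, we conclude that for large $p$
\[
\E\Big[\LL_\gamma(K_{\hat\mu})\,\ind{|S|\ge\sqrt p/2}\Big]\ge\tau\Big(1-e^{-\sqrt p/8}-\sqrt{20}\,p^{-1/80}\Big)\ge\frac\tau2 .
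\]
Some fixed $S$ with $|S|\ge\sqrt p/2$ therefore gives the required task.
\end{proof}

For $k=1$ this matches Theorem~\ref{thm:oracle} up to the factor $\log^6n$.\footnote{When $\tau=1$ the task is binary, so the sample size must grow like $\log p$ for two classes as well. In particular, the factor $\sqrt{\log p}$ in the sample size that ends the proof of \cite[Theorem 9]{kar} is too small.} The bound for $k=2$ is also tight up to logarithmic factors. To see this, minimize the average of $\ell(t\ip\mu z)$ over $\mu\ge0$ with $\norm\mu_1\le5B/4$. This linear class has Rademacher complexity $O(B\sqrt{\log(2p)/n})$, and the vector $5\mu_o/4$ has expected loss at most $5\epsilon_o/4$. Theorem~\ref{thm:sst} gives $\E\,\RR(K_{\hat\mu})\le O(\epsilon_o)+\tilde O(B^2\log p/n)$. Theorem~\ref{thm:law} then gives
\[
\E\,\LL_1(K_{\hat\mu})\le O(\sqrt{\epsilon_o})+\tilde O\big(B\sqrt{\log p/n}\big).
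\]

So when $\epsilon_o$ is negligible, and in the range of Theorem~\ref{thm:lower}, reaching hinge loss $\epsilon_1$ takes about $(B/\epsilon_1)\log p$ labeled points but about $(B/\epsilon_1)^2\log p$ independent K-examples. The analysis in \cite{kar} decouples the empirical risk into $n/2$ disjoint pairs, and it applies equally to a learner who sees only those K-examples. No argument with this property can give the rate of Theorem~\ref{thm:oracle}. By contrast, the usual $n^{-1/2}$ bound on the pairwise risk survives when only $O(n)$ pairs are used \cite{incomplete}.

\section{Discussion on the Role of the Number of Classes}
\label{sec:disc}
With $C$ equally likely classes, only a $1/C$ fraction of the K-examples is positive. It may therefore be surprising that Theorem~\ref{thm:law} does not involve $C$. Two features of TS-MKL are responsible, and both are needed. To see this, let $C\ge4$ be even, and consider the task from Theorem~\ref{thm:example} with $C/2$ mixed points and no pure points. Every classifier has error at least $1/2$ on it.

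The first feature is that the pair classifier is itself positive semidefinite. The similarity $2\cdot\ind{x=x'}-1$ has pairwise risk only $2/C$ on this task. Hence an averaging argument that is valid for arbitrary similarities, such as the use of Jensen's inequality for two classes, cannot give a bound free of $C$. This similarity is a kernel minus a constant. So the guarantee is also lost if the classifier in K-space is allowed a negative intercept.

The second feature is that the pairwise loss is unbounded. The Mercer kernel $\frac C2\ind{x=x'}-1$ violates the margin on only a $1/C$ fraction of the pairs. Its risk would tend to zero if the hinge loss were truncated, although the kernel is useless for separating the paired classes.

The number of classes still enters through the norm of the oracle. If $K(x,x)\le B$, then $1\le\E G\le\RR(K)+(1+B)\Pr(y=y')$. With equally likely classes, a risk below $1/2$ thus forces $B\ge C/2-1$. Theorem~\ref{thm:oracle} shows that there is no further dependence on $C$.

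Two gaps remain. Our upper and lower bounds on the sample size differ by powers of $\log n$. Also, for $C=3$ and $C=4$ we have only shown that the best constant in the square root law lies between $1$ and $\sqrt2$.

\end{document}
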